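# A Sorting Approach to the Optimal Assembly Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent components of several types, with positive reliabilities, are all to be distributed among the series modules of a monotone system, subject to lower and upper bounds on the number of each type in each module. Hwang and Rothblum determined the vertices, the edge directions and an inequality description of the associated polytope. They deduced that, with $p$ modules, one of at most $p!$ explicit monotone assemblies maximizes system reliability. We give a short, self-contained proof of all these statements. It rests on two observations: every assembly can be sorted along any order of the modules, and the feasible directions at a point of a convex set are closed under addition. Neither supermodularity nor a separate treatment of prescribed sizes is needed.

## 1. Introduction

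Consider a system built from modules indexed by $N=\{1,\dots,p\}$. Each module either works (state 1) or fails (state 0), and the state of the system is a nondecreasing function $J:\{0,1\}^p\to\{0,1\}$ of the module states. A module works exactly when all the components placed in it work.

For $u=1,\dots,t$ there are $n_u$ components of type $u$. All components work independently, those of type $u$ with probabilities
$$0<r_{u1}\le\cdots\le r_{un_u}\le 1 .$$
We are given integers $0\le L_{ui}\le U_{ui}$ with $\sum_i L_{ui}\le n_u\le\sum_i U_{ui}$. An *assembly* $\pi$ splits $\{1,\dots,n_u\}$, for each $u$, into sets $\pi_{u1},\dots,\pi_{up}$ with $L_{ui}\le|\pi_{ui}|\le U_{ui}$, and places $\pi_{ui}$ in module $i$. The conditions on the bounds guarantee that assemblies exist. An assembly is *monotone* if the modules can be listed so that, within every type, earlier modules hold components of smaller index than later ones. The *optimal assembly problem* asks for an assembly maximizing the probability $R(\pi)$ that the system works.

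The problem goes back to Derman, Lieberman and Ross [5]. Hwang and Rothblum proved that a monotone optimal assembly exists, first for prescribed sizes [8] and then for bounded sizes [10]. The main result of [10], its Theorem 5.5 with Corollary 5.6, describes the assembly polytope and reduces the problem to at most $p!$ candidates. The proof there establishes supermodularity of a set function for prescribed sizes and transfers it to bounded sizes. It then invokes three outside results: Shapley's theorem on cores of convex games [14], a description of the edges of such cores [7], and a theorem on maximization at vertices [9]. The first two can be replaced by the theory of generalized permutohedra [13], but that substitutes one structure theory for another. We know of no later simplification, though we have not been able to consult the monograph [11].

In this paper we derive the whole result from two short lemmas and the basic properties of faces and separating hyperplanes. The main step, Lemma 3.2, shows directly that every point of the polytope other than the candidates' vectors can be moved both ways along a difference of two unit vectors. The vertices, the edge directions and the optimality statement are all read off from it.

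Several ingredients have precedents. Local sorting of assemblies is studied in [12]. Bixby, Cunningham and Topkis [3] attach to a polymatroid vertex a partial order whose linear extensions generate that vertex (see also [13]). Cunningham [4] moves a point by altering terms of a convex combination. Those two papers start from a submodular function, whereas Lemma 3.2 uses the same devices with only convexity and sorting at hand. Sliding to a smaller face, as in Corollary 4.2, is a known technique [1, 9, 15], and the summation by parts in Theorem 4.1 is the usual justification of Edmonds' greedy algorithm [6]. Proposition 2.1 is a form of [10, Proposition 2.2], and we include its proof.

Section 2 puts the problem in additive form. Section 3 proves the two lemmas, and Section 4 deduces the theorem. Section 5 records some further consequences.

## 2. The Additive Assembly Problem

Let $e^1,\dots,e^p$ be the unit vectors of $\mathbb R^p$. Write $e^{ij}=e^i-e^j$, and $x(I)=\sum_{i\in I}x_i$ for $I\subseteq N$. Given real numbers
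$$\rho_{u1}\le\cdots\le\rho_{un_u}\le 0\qquad(u=1,\dots,t),\tag{2.1}$$
associate with each assembly $\pi$ the vector $\rho(\pi)$ with coordinates
$$\rho(\pi)_i=\sum_{u=1}^t\sum_{k\in\pi_{ui}}\rho_{uk}.$$
The *assembly polytope* $P$ is the convex hull of these vectors.

The additive problem is to maximize $g(\rho(\pi))$ for a given $g:P\to\mathbb R$. Our only assumption on $g$ is that
$$g(x)\le\max\{g(y),g(z)\}\quad\text{whenever }x\in[y,z]\subseteq P\text{ and }z-y\text{ is a multiple of some }e^{ij}.\tag{2.2}$$
The *asymmetric Schur convex* functions of [9, 10] never decrease after an increase along a direction $e^{ij}$, so they satisfy (2.2). System reliability is covered as well.

**PROPOSITION 2.1.** *If $\rho_{uk}=\ln r_{uk}$, then $R(\pi)=g(\rho(\pi))$ for a function $g$ satisfying (2.2).*

*Proof.* For $x\in(-\infty,0]^p$, let $g(x)$ be the probability that the system works when the modules work independently with probabilities $q_i=\exp(x_i)$. Then $R(\pi)=g(\rho(\pi))$. With all coordinates except $i\ne j$ fixed, this probability has the form
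$$a+bq_i+cq_j+dq_iq_j .$$
Its values at $(q_i,q_j)=(0,0),(1,0),(0,1)$ are $a$, $a+b$, $a+c$, so $b,c\ge0$ because $J$ is nondecreasing. The product $q_iq_j$ is constant in direction $e^{ij}$. Hence $g(x+\gamma e^{ij})$ is a constant plus $b\exp(x_i+\gamma)+c\exp(x_j-\gamma)$, which is convex in $\gamma$. □

We now define the candidates. For a permutation $\sigma=(i_1,\dots,i_p)$ of $N$, put $I_s=\{i_1,\dots,i_s\}$ and $I_0=\emptyset$. Let
$$n_u^-(I)=\min\Big\{\sum_{i\in I}U_{ui},\ n_u-\sum_{i\notin I}L_{ui}\Big\},\tag{2.3}$$
and define $\pi_\sigma$ by
$$(\pi_\sigma)_{ui_s}=\{k:\ n_u^-(I_{s-1})<k\le n_u^-(I_s)\}.\tag{2.4}$$
In words, the early modules take as many components as they can, and they take the worst ones.

Finally, let $\rho_*(I)$ be the minimum of $\sum_{i\in I}\rho(\pi)_i$ over all assemblies. Let $(\rho_*)_\sigma$ be the vector whose coordinate $i_s$ is $\rho_*(I_s)-\rho_*(I_{s-1})$, and set
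$$H=\operatorname{conv}\{(\rho_*)_\sigma:\ \sigma\text{ a permutation of }N\},$$
$$C=\{x\in\mathbb R^p:\ x(I)\ge\rho_*(I)\text{ for all }I\subseteq N,\ \ x(N)=\rho_*(N)\}.$$

## 3. Sorting and Feasible Directions

A *$\sigma$-step* is a passage from one assembly to another that adds $\delta e^{ji}$ to the associated vector, where $\delta\ge0$ and $i$ precedes $j$ in $\sigma$.

**LEMMA 3.1.** *For every permutation $\sigma$, every assembly can be turned into $\pi_\sigma$ by finitely many $\sigma$-steps. In particular, $\pi_\sigma$ is a monotone assembly.*

*Proof.* Treat each type $u$ in turn.

First, while some module $i$ is below its upper bound and a later module $j$ is above its lower bound, move any component $k$ from $j$ to $i$. This is a $\sigma$-step with $\delta=-\rho_{uk}$. Components move only to earlier modules, so the process stops. Then, for each $s$, either all modules in $I_s$ are at their upper bounds or all the others are at their lower bounds. The number of components in $I_s$, which cannot exceed either term in (2.3), therefore equals $n_u^-(I_s)$.

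Next, while some module $i$ holds a component $k$ and a later module $j$ holds a component $l<k$, swap the two. This is a $\sigma$-step with $\delta=\rho_{uk}-\rho_{ul}$, and it preserves all sizes. Each swap increases the sum, over the components, of the index times the position of the module in $\sigma$. So this process also stops, and then (2.4) holds. □

**LEMMA 3.2.** *If $x\in P$ is none of the vectors $\rho(\pi_\sigma)$, then there are $i\neq j$ and $\varepsilon>0$ such that both points $x\pm\varepsilon e^{ij}$ lie in $P$.*

*Proof.* Let $D$ be the set of vectors $d$ with $x+\varepsilon d\in P$ for all small $\varepsilon>0$. Since $P$ is convex, $D$ is closed under addition. As $e^{ij}+e^{jk}=e^{ik}$, the relation "$e^{ij}\in D$" on $N$ is transitive. If the conclusion fails, this relation is also antisymmetric, so it extends to a linear order $\sigma$. Thus
$$e^{ji}\notin D\quad\text{whenever $i$ precedes $j$ in }\sigma.\tag{3.1}$$

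Write $x=\sum_\pi\alpha_\pi\rho(\pi)$ as a convex combination with positive coefficients. Since $x\ne\rho(\pi_\sigma)$, some $\pi$ in the sum has $\rho(\pi)\ne\rho(\pi_\sigma)$. Sort this $\pi$ by Lemma 3.1. The first step that changes its vector produces a point $\rho(\pi)+\delta e^{ji}$ of $P$, with $\delta>0$ and $i$ preceding $j$. Substituting that point for $\rho(\pi)$ in the sum gives $x+\alpha_\pi\delta e^{ji}\in P$. Hence $e^{ji}\in D$, contrary to (3.1). □

## 4. The Bounded-Sizes Problem

The next two statements are Theorem 5.5 and Corollary 5.6 of [10], the latter under the weaker hypothesis (2.2).

**THEOREM 4.1.** *Assume (2.1). Then:*

(i) *$P=H=C$.*

(ii) *The vertices of $P$ are exactly the vectors $\rho(\pi_\sigma)$, with $\sigma$ a permutation of $N$.*

(iii) *Every edge of $P$ is parallel to some $e^{ij}$ with $i\ne j$.*

*Proof.* (ii) By Lemma 3.2, every vertex is some $\rho(\pi_\sigma)$. Conversely, a $\sigma$-step that changes the vector strictly increases $\sum_s s\,x_{i_s}$. By Lemma 3.1, $\rho(\pi_\sigma)$ is the unique maximizer of this linear function on $P$, so it is a vertex.

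(iii) The midpoint of an edge is not a vertex, so by (ii) Lemma 3.2 applies to it. The resulting points $x\pm\varepsilon e^{ij}$ lie in the edge, because the edge is a face.

(i) No $\sigma$-step increases $x(I_s)$, so Lemma 3.1 gives
$$\sum_{i\in I_s}\rho(\pi_\sigma)_i=\rho_*(I_s)\qquad(s=0,\dots,p).\tag{4.1}$$
Hence $\rho(\pi_\sigma)=(\rho_*)_\sigma$, and $P=H$ by (ii).

The definition of $\rho_*$ gives $P\subseteq C$, since all the vectors $\rho(\pi)$ have the same coordinate sum. Now let $y\in C$ and $c\in\mathbb R^p$, and choose $\sigma$ with $c_{i_1}\ge\dots\ge c_{i_p}$. Summation by parts, with (4.1) and $y(N)=\rho_*(N)$, yields
$$c\cdot\big(y-\rho(\pi_\sigma)\big)=\sum_{s=1}^{p-1}(c_{i_s}-c_{i_{s+1}})\big(y(I_s)-\rho_*(I_s)\big)\ge0 .$$
So no hyperplane strictly separates $y$ from $P$, and $y\in P$. □

**COROLLARY 4.2.** *Assume (2.1) and (2.2). Then $g$ attains its maximum over $P$ at some $\rho(\pi_\sigma)$. In particular, one of the monotone assemblies $\pi_\sigma$ is optimal for the additive problem, and the same holds for the reliability problem of Section 1.*

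*Proof.* Let $m=\max_\sigma g(\rho(\pi_\sigma))$, and suppose that $g$ exceeds $m$ somewhere on $P$. Take a face $F$ of least dimension (possibly $P$ itself) containing a point $x$ with $g(x)>m$. By Lemma 3.2, the line through $x$ in some direction $e^{ij}$ meets $P$ in a segment $[y,z]$ having $x$ strictly between its ends. This segment lies in the face $F$ and cannot be prolonged there, so $y$ and $z$ lie in proper faces of $F$. Therefore $g(y),g(z)\le m<g(x)$, contrary to (2.2). The statement on reliability follows from Proposition 2.1. □

## 5. Discussion and Extensions

The proof of Corollary 4.2 does not use Theorem 4.1, so the optimization problem is solved without knowing the edges or the inequalities of $P$. The following example shows what is gained in Lemma 3.2 by passing from assemblies to their convex hull.

*Example 1.* Take three modules and one type for each pair of modules. Each type has two components, of values $-2$ and $-1$, and each module of the pair must receive one of them. Give the worse component to module 1 in the pair $\{1,2\}$, to module 2 in $\{2,3\}$, and to module 3 in $\{3,1\}$. Every pair of modules is then sorted, but the assembly is not monotone. The available swaps have directions $e^{12}$, $e^{23}$ and $e^{31}$, no two of which are opposite. In $P$, however, the direction $e^{21}=e^{23}+e^{31}$ is feasible too. Convexity thus turns a cycle of one-way exchanges into a two-way exchange. □

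The prescribed-sizes results of [10, Theorems 4.3 and 4.4] are the case $L=U$, in which the monotone assemblies are exactly the $\pi_\sigma$. The supermodularity of $\rho_*$, on which the proof in [10] is built, is now a by-product. Given $I,K\subseteq N$, choose $\sigma$ with both $I\cap K$ and $I\cup K$ among the sets $I_s$, and let $x=\rho(\pi_\sigma)$. By (4.1),
$$\rho_*(I\cap K)+\rho_*(I\cup K)=x(I)+x(K)\ge\rho_*(I)+\rho_*(K).$$

The lemmas also give conditions under which *every* optimal assembly is some $\pi_\sigma$, a point for which [10, Section 6] appeals to the analysis in [2]. Suppose that all inequalities in (2.1), including the last, are strict. Suppose also that $g$ satisfies (2.2) and is not constant on any nondegenerate segment of $P$ parallel to an $e^{ij}$. Let $\pi$ be optimal. By Corollary 4.2, $\rho(\pi)$ maximizes $g$ over $P$. If it were the midpoint of such a segment, each half would contain a point of smaller value, contrary to (2.2). So Lemma 3.2 gives $\rho(\pi)=\rho(\pi_\sigma)$ for some $\sigma$. Every step in the proof of Lemma 3.1 now has $\delta>0$ and strictly increases $\sum_s s\,x_{i_s}$. Sorting $\pi$ along $\sigma$ therefore takes no steps, and $\pi=\pi_\sigma$.
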